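# The Cost of Faulty Bags in Learning Linear Thresholds from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

Brahmbhatt, Saket and Raghuveer showed that a linear threshold function (LTF) over a $d$-dimensional Gaussian can be learnt efficiently from $\tilde O(d)$ random bags of a fixed label proportion, even if that proportion is $1/2$. We determine how far this extends when only an $\alpha$ fraction of the supposedly balanced bags are genuine. For large enough bags, $O(d)$ of them still suffice statistically, but the computational cost changes sharply.

If the faulty bags are arbitrary, list learning from large bags has statistical query (SQ) complexity $d^{\Theta(1/\alpha^4)}$. If they only have the wrong label sums, we give an algorithm and an SQ lower bound with exactly the same exponent of $d$. For bags of size $q$, this exponent jumps from $1$ to $2$ once a $1/q$ fraction of the bags are miscounted. For large bags it jumps again at $\alpha=2/3,\ 8/15,\ 16/35,\dots$, and grows as $1/\alpha^2$. These results also correct a claim in the earlier work about mixtures of label sums.

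## 1 Introduction

In *learning from label proportions* (LLP), the learner receives *bags* of feature vectors and is told only how many vectors in each bag are positive. It must then classify individual vectors. We consider targets that are LTFs, $f_r(x)=\operatorname{sgn}(r^{\mathsf T}x)$.

Finding an LTF that satisfies many bags is NP-hard in the worst case [22, 23]. Brahmbhatt, Saket and Raghuveer [4] identified a natural tractable case. Their oracle fills each bag of size $q$ with fixed numbers of independent positive and negative Gaussian examples. For *balanced* bags, which hold $q/2$ of each, a single vector says nothing about the target. Their algorithm nevertheless recovers it, up to sign, from the correlation between two vectors of a bag. The number of bags it needs is nearly linear in $d$.

This correlation exists because the stated proportion is correct. Appendix H of [4], motivated by label noise, claims that the algorithm also works when the true label sum is random. We ask how far the assumption of correct proportions can be relaxed.

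**Main result** (Informal). Suppose that each bag is a balanced Gaussian bag with probability $\alpha$ and is faulty otherwise. Let $q$ be large in terms of $\alpha$, and let $d\to\infty$.

| Faulty bags | Bags needed with unlimited time | Exponent of $d$ in our algorithms and SQ lower bounds |
|---|---|---|
| arbitrary | $O(d)$ | $\Theta(1/\alpha^4)$ |
| miscounted, $2/3<\alpha\le 1-1/q$ | $O(d)$ | $2$ |
| miscounted, $8/15<\alpha<2/3$ | $O(d)$ | $4$ |
| miscounted, small $\alpha$ | $O(d)$ | $(1+o(1))\,\pi/(2\alpha^2)$ |

### 1.1 Related Work

Recent sample complexity bounds for LLP [20, 5] concern bags of iid examples with observed label sums. Scott and Zhang [24] study consistency under class-conditional models. We know of no earlier computational lower bound or list learner for the oracles considered here.

Lower bounds by Gaussian moment matching are due to [13], within the SQ framework of [14]. The use of $L^1$ duality to construct hard instances follows [12]. For list-decodable learning see [6]. An SQ lower bound of $d^{\mathrm{poly}(1/\alpha)}$ for list-decodable regression appears in [11]. A one-dimensional law with an atom of mass $\alpha$ can match only $\Theta(1/\alpha^2)$ Gaussian moments, and such laws are a standard source of hardness (see [8] for a recent use). Reaching $1/\alpha^4$ needs a different construction. Our matching algorithm borrows spectral filtering from [9] and the extraction of a subspace from Hermite tensors from [10].

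The closest precedents for our results on miscounted bags are the distribution complexity of planted constraint satisfaction problems [15] and the generative exponent of single-index models [7]. That algorithm combines a sign version of the partial trace method [16, 7] with co-training [3]. The limiting thresholds are values of the classical Christoffel function [1]. The link between the moment problem and bounded independence is developed in [2].

### 1.2 Problem Definition

Labels are $\pm1$, and the bag size $q=2k$ is even. A bag is a matrix $X\in\mathbb R^{q\times d}$ with rows $x_1,\dots,x_q$. The target is $f=f_{r_*}$ for a unit vector $r_*$. For a distribution $\mathcal D$, let $\mathcal D_{\pm1}$ be $\mathcal D$ conditioned on $f=\pm1$. Unless stated otherwise, $\mathcal D=N(0,I)$.

**Definition 1.1** (Mixed oracle, [4, Def. H.1]). Let $\mathbf p=(p_0,\dots,p_q)$ be a probability vector. The oracle $\mathsf{Ex}(f,\mathcal D,q,\mathbf p)$ draws $K\sim\mathbf p$ and a uniform $\sigma\in\{\pm1\}^q$ with $K$ positive entries. It returns only the bag of independent rows $x_i\sim\mathcal D_{\sigma_i}$.

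The balanced oracle of [4] is the case $p_k=1$. We write $\mathcal P_r$ for its law when the target is $f_r$.

**Definition 1.2** ($\alpha$-reliable oracle). This oracle returns iid bags from $\mathcal Q=\alpha\mathcal P_{r_*}+(1-\alpha)\mathcal B$, where $\mathcal B$ is arbitrary and may depend on $r_*$.

A mixed oracle with $p_k\ge\alpha$ is $\alpha$-reliable, and we call its faulty bags *miscounted*. Since $\mathcal P_r=\mathcal P_{-r}$, error is measured up to sign:
$$\operatorname{err}(h)=\min\{\Pr_{\mathcal D}[h\ne f],\ \Pr_{\mathcal D}[h\neq -f]\}.$$
A general $\mathcal B$ can imitate other targets, so the learner may output a list of hypotheses.

An SQ algorithm with access to $\mathrm{VSTAT}(n)$ [14] adaptively submits functions from bags to $[0,1]$. For a function with mean $p$, it receives a value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$. The parameter $n$ represents the number of bags.

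We call a problem **$n$-hard** if the following holds as $d\to\infty$ with the other parameters fixed. Any algorithm that uses $\mathrm{VSTAT}(n)$ and, with probability $1/2$, lists a hypothesis of error at most $1/2-d^{-1/5}$ must make $d^{\Omega(\log d)}$ queries or list that many hypotheses. The hypotheses need not be LTFs.

### 1.3 Our results

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Notation such as $O_q$ or $c_t$ allows dependence on the subscript. Our main result is the following lower bound.

**Theorem 1.3.** *For $\alpha\le c$ and $q\ge\alpha^{-8}$, learning from an $\alpha$-reliable oracle is $d^{c/\alpha^4}$-hard. This holds even if $\mathcal B$ has density at most $4$ with respect to a bag of iid standard Gaussians.*

The fourth power is optimal, and the obstacle is not statistical.

**Theorem 1.4.** *Consider any $\alpha$-reliable oracle.*

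1. *An SQ algorithm whose running time, number of queries and VSTAT parameter are $O_q(d^{C/\alpha^4})$ lists at most $8/\alpha$ LTFs, one of which has error $O(1/(q\alpha^4))$.*
2. *With unlimited time, $O(d\alpha^{-3}\log(q/\alpha))$ bags suffice to list at most $8/\alpha$ LTFs, one of which has error $O(1/(q\alpha^2))$ with probability $0.9$.*

Answering each query with fresh bags turns part 1 into an ordinary algorithm with complexity of the same form.

For a mixed oracle, put $\hat p(s)=\mathbb E[\sigma_1\cdots\sigma_s]$. The **order** of $\mathbf p$ is the least $s\ge1$ with $\hat p(s)\neq0$, or $\infty$ if there is none. Expanding $(\sum_i\sigma_i)^s$ shows that the order is also the index of the first moment at which $\mathbf p$ differs from $\mathrm{Bin}(q,1/2)$.

**Theorem 1.5.** *Let $2\le t\le q$.*

1. *If $\mathbf p$ has order at least $t$, learning from the mixed oracle is $\Omega_q(d^{t/2}/\log^t d)$-hard, even when $\mathbf p$ is known.*
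2. *Suppose $\max_{1\le s\le t}|\hat p(s)|\ge\beta$ and $\mathcal D=N(0,\Sigma)$, where $\mathbf p$ and $\Sigma\succ0$ are unknown. For $\varepsilon\in(0,1)$, an LTF of error at most $\varepsilon$ can be found with probability $0.9$ from*
$$O_t\big(\beta^{-2}(d^{t/2}\log^2d+d/\varepsilon^2)\big)$$
*bags, in time polynomial in the input size. With unlimited time, $O_t(d/(\beta\varepsilon)^2)$ bags suffice.*

For $0\le j\le k$, let $\alpha_j(q)$ be the largest $p_k$ among laws of order greater than $2j$. These numbers decrease weakly from $\alpha_0=1$ to $\alpha_k=2^{-q}\binom qk$. The last value is attained by the binomial law, whose bags are independent of the target.

**Theorem 1.6.** *Suppose $\alpha_j(q)<\alpha\le\alpha_{j-1}(q)$. Mixed oracles with $p_k\ge\alpha$ can be learnt in polynomial time from $O_{q,\alpha}(d^j\log^2d+d/\varepsilon^2)$ bags, and this problem is $\Omega_q(d^j/\log^{2j}d)$-hard. Moreover, $\alpha_1(q)=1-1/q$, and*
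$$\lim_{q\to\infty}\alpha_{2n}(q)=\lim_{q\to\infty}\alpha_{2n+1}(q)=W_n:=\prod_{i=1}^n\frac{2i}{2i+1}.$$

Thus the exponent is $2n$ when $W_n<\alpha<W_{n-1}$ and $q$ is large. By Wallis' formula, $2n\sim\pi/(2\alpha^2)$ as $\alpha\to0$.

**Remark 1.7.** Lemma H.2 in the arXiv version of [4] states that their covariance method, which does not read the label sums, finds $\pm r_*$ whenever $\sum_{0<i<q}p_i^2>0$. The binomial law is a counterexample. So is the law with $p_k=1-1/q$ and $p_0=p_q=1/(2q)$. In both cases any two rows are independent Gaussians, and the method reads at most two rows of each bag. The covariance formula in that appendix omits the variation between the component means. The main theorems of [4] do not use the lemma.

Our lower bounds concern SQ algorithms and, by Lemma 3.1, low-degree polynomial tests. They do not cover all efficient algorithms, and such restricted bounds can fail to predict hardness [18]. The algorithm in Theorem 1.5 uses samples. We do not claim that it can be run with a VSTAT parameter equal to its sample size.

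### 1.4 Our Techniques

**Theorem 1.3: the lower bound.** The sign function has Hermite weight $\Theta(D^{-1/2})$ above degree $D$. A polynomial of degree $D$ should therefore see the label sum only through noise of variance $q/\sqrt D$. This blurs the balanced bags over a $D^{-1/4}$ fraction of all bags, which should hide them when $\alpha\lesssim D^{-1/4}$. To make this exact, we construct a *surrogate sign* with the same low-degree coefficients as $\operatorname{sgn}$ but smaller norm. We then substitute it into the multilinear polynomial that tests for balance.

**Theorem 1.4: the list learner.** The same scale $D^{1/4}$ appears after conditioning on a current hypothesis, as long as its angle to the target is at least $\sqrt D/q$. This yields a nonnegative polynomial that is large on genuine bags, so faulty bags cannot cancel it. From its expectation we extract a bounded number of directions, one of which improves the hypothesis.

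**Theorems 1.5 and 1.6: miscounted bags.** The sign of $\langle x_i,x_j\rangle$ has correlation of order $d^{-1/2}$ with $\sigma_i\sigma_j$. Products of these signs supply a noisy label for another row. The thresholds come from a one-dimensional moment problem.

## 2 Preliminaries

Norms and inner products of functions are taken under the standard Gaussian measure. Running times count real arithmetic operations. We treat eigendecomposition and evaluation of the Gaussian density and cdf $\Phi$ as polynomial-time primitives.

Put $\omega_j=4^{-j}\binom{2j}{j}$. This sequence decreases, satisfies $\omega_j\ge1/(2\sqrt j)$ for $j\geq1$, and has
$$\sum_{i=0}^j\omega_i=(2j+1)\omega_j=1/W_j\ge\sqrt{j+1}.\tag{1}$$

**Hermite polynomials.** Let $H_l$ be the orthonormal Hermite polynomials, and write $H_I(z)=\prod_iH_{I_i}(z_i)$. We use the following standard facts (see [21], and [17] for the pointwise bound).

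- For $\rho$-correlated standard Gaussians $y,y'$, we have $\mathbb E[H_l(y)H_{l'}(y')]=\mathbf 1[l=l']\rho^l$.
- We have $|H_l(y)|\le e^{y^2/4}$, $H_{2j}(0)^2=\omega_j$ and $H_{2j+1}(0)=0$.
- If $\operatorname{sgn}=\sum_la_lH_l$, then $\sum_la_l^2\rho^l=\kappa(\rho):=\frac2\pi\arcsin\rho$. So $a_l=0$ for even $l$, and $a_l^2=\Theta(l^{-3/2})$ for odd $l$. Also $\frac2\pi|\rho|\le|\kappa(\rho)|\le|\rho|$.
- Every polynomial $\psi$ of degree at most $D$ satisfies, by hypercontractivity and Hölder's inequality,
$$\|\psi\|_4\le3^{D/2}\|\psi\|_2,\qquad\|\psi\|_2\le3^D\|\psi\|_1.\tag{2}$$

**The density of a balanced bag.** Let $\mathcal N$ be the law of a bag of iid standard Gaussians. Put $\Lambda=1/\omega_k\le\sqrt{2q}$. Let $F:\mathbb R^q\to\mathbb R$ be the multilinear polynomial that equals $\Lambda\mathbf 1[\sum_iy_i=0]$ on $\{\pm1\}^q$. Then $\mathcal P_r$ has density $L(Xr)$ with respect to $\mathcal N$, where
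$$L(g)=F(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_q).$$

**Lemma 2.1.**

1. *$F$ has only terms of even degree, and $F(0)=1$. The squares of its coefficients of degree $2j$ sum to $b_j=\omega_j\omega_{k-j}/\omega_k\ge\omega_j$. Also $\sum_jb_j=\Lambda$.*
2. *If $y\in\mathbb R^q$ and $V=\sum_i(1-y_i^2)>0$, then $|F(y)|\le\sqrt{\pi q/V}$. The coordinates of $y$ may lie outside $[-1,1]$.*
3. *A sum of $q$ independent $\pm1$ variables with total variance $V>0$ takes each value with probability at most $\sqrt{\pi/(2V)}$.*

*Proof.* The coefficient of $\prod_{i\in T}y_i$ is the mean of $\prod_{i\in T}\sigma_i$ over balanced $\sigma$. For such $\sigma$ we have $\prod_i(1+z\sigma_i)=(1-z^2)^k$. Hence the coefficient is $0$ for odd $|T|$, and is $(-1)^j\binom kj/\binom q{2j}$ for $|T|=2j$. This gives $b_j=\binom kj^2/\binom q{2j}=\omega_j\omega_{k-j}/\omega_k$. Parseval's identity gives $\sum_j b_j=\Lambda$.

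Next,
$$F(y)=\frac\Lambda\pi\int_{-\pi/2}^{\pi/2}\prod_i(\cos\varphi+\mathrm i\,y_i\sin\varphi)\,d\varphi,$$
because both sides are multilinear and agree on $\{\pm1\}^q$. The $i$th factor has squared modulus $1-(1-y_i^2)\sin^2\varphi$. The product therefore has modulus at most $e^{-V\sin^2\varphi/2}\le e^{-2V\varphi^2/\pi^2}$. Integration gives $|F(y)|\le\Lambda\sqrt{\pi/(2V)}$, which proves part 2.

For part 3, let $y_i$ be the means. The probability of an even value $s$ is the same integral, with $\Lambda$ omitted and a factor $e^{-\mathrm is\varphi}$ inserted. ∎

## 3 Hardness from moment matching

All our lower bounds use the next lemma. Its two arguments are standard [14, 13, 19], and we include them for completeness.

**Lemma 3.1.** *Let $A$ be a probability density with respect to $N(0,I_q)$. Suppose that $A-1$ is orthogonal to all polynomials of degree less than $t$, where $t\ge1$, and that $\|A-1\|_2^2\le\chi$. Let the bags for target $f_r$ have density $A(Xr)$ with respect to $\mathcal N$.*

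1. *Let $\gamma\in(0,1)$ and $n\le1/(4\chi\gamma^t)$. Suppose an algorithm makes at most $M$ queries to $\mathrm{VSTAT}(n)$ and lists at most $M$ hypotheses. If for every target it achieves error below $1/2-\sqrt\gamma$ with probability $1/2$, then $M\ge\gamma^te^{\gamma^2d/4}/8$.*
2. *Let $r$ be uniform on the sphere, and let $P$ be a polynomial of degree $J\le d$ in $m$ bags, with mean $0$ and variance $1$ under $\mathcal N^m$. Under the oracle, $(\mathbb EP)^2\le\exp(m\chi(J/d)^{t/2})-1$.*

Taking $\gamma=(\log d)/\sqrt d$ shows that the problem is $d^{t/2}/(4\chi\log^td)$-hard.

*Proof.* Put $G_r(X)=A(Xr)-1$, and let $\chi_l$ be the squared norm of the degree-$l$ Hermite part of $A$. Then
$$\langle G_r,G_{r'}\rangle=\sum_{l\ge t}\chi_l\langle r,r'\rangle^l.\tag{3}$$

*Part 1.* Two random unit vectors have $|\langle r,r'\rangle|>\gamma$ with probability at most $2e^{-\gamma^2d/2}$. So there is a set $\mathcal R$ of $\lfloor e^{\gamma^2d/4}\rfloor$ unit vectors with pairwise inner products at most $\gamma$ in absolute value.

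Let $\|\phi\|_2=1$, and suppose $s$ members of $\mathcal R$ satisfy $\langle\phi,G_r\rangle^2\ge2\chi\gamma^t$. Sum these $G_r$ with suitable signs. Cauchy–Schwarz and (3) give $2\chi\gamma^ts^2\le\chi(s+s^2\gamma^t)$, so $s\le\gamma^{-t}$. Since $|\langle f_r,f_{r'}\rangle|\le\gamma$, the same argument shows that one hypothesis has error below $1/2-\sqrt\gamma$ for at most $1/\gamma$ targets in $\mathcal R$.

Let the oracle answer each query $\phi$ by $p=\mathbb E_{\mathcal N}\phi$ whenever that is allowed. Suppose it is not allowed for $r$. Let $p_r$ be the true mean and $\Delta=|p-p_r|$. Then
$$\operatorname{Var}_{\mathcal N}\phi\le p(1-p)\le p_r(1-p_r)+\Delta\le2n\Delta^2.$$
Applying the preceding count to $(\phi-p)/\sqrt{\operatorname{Var}_{\mathcal N}\phi}$ shows that this happens for at most $\gamma^{-t}$ targets.

Fix the algorithm's coins and follow the run in which all answers are means under $\mathcal N$. The algorithm can succeed only if the target forces a departure from this run or is approximated by its output. This accounts for at most $2M\gamma^{-t}$ targets. Hence $2M\gamma^{-t}\ge|\mathcal R|/2$.

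*Part 2.* Consider the part of degree at most $J$ of the likelihood ratio of $m$ bags. By (3), its squared norm is obtained by truncating $(1+\sum_{l\ge t}\chi_l\rho^l)^m$ at degree $J$ and averaging over $\rho=\langle r,r'\rangle$, with $r,r'$ independent. The coefficients are nonnegative, and $\mathbb E\rho^l\le(J/d)^{l/2}$ for $l\le J$. The squared norm is thus at most $(1+\chi(J/d)^{t/2})^m$. Remove the constant term and apply Cauchy–Schwarz. ∎

## 4 Proof of Theorem 1.3

The density $L$ takes values of order $\sqrt q$. We show that a function bounded independently of $q$ has the same low moments.

**Lemma 4.1.** *There is a constant $C_1\ge1$ with the following property. If $D\ge2$ and $q\ge C_1D^2$, there is a permutation-invariant $U:\mathbb R^q\to\mathbb R$ such that $|U|\le C_1D^{1/4}$ and $\mathbb E[U\psi]=\mathbb E[L\psi]$ for every polynomial $\psi$ of degree at most $D$.*

The lemma is proved in Section 4.1.

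*Proof (of Theorem 1.3).* Take $D=\lfloor(C_1\alpha)^{-4}\rfloor$. For small $\alpha$ we have $D\ge2$ and $C_1D^2\le\alpha^{-8}\le q$. Lemma 4.1 gives $U$ with $\alpha|U|\le1$ and $\mathbb EU=1$. Hence
$$B=\frac{1-\alpha U}{1-\alpha}$$
is a probability density bounded by $4$.

Let the faulty bags have density $B(Xr_*)$. The oracle then has density $A(Xr_*)$, where $A=1+\alpha(L-U)$. The function $A-1$ is orthogonal to all polynomials of degree at most $D$, and $\|A-1\|_2^2\le(\sqrt\Lambda+1)^2\le4\Lambda$. Apply Lemma 3.1 with $t=D+1$. ∎

Both lemmas also apply with growing parameters. For example, take $\alpha=d^{-1/5}$, $q=2d^2$ and $\gamma=1/100$. Error below $0.4$ then requires a VSTAT parameter, query count or list size of $\exp(\Omega(d^{4/5}))$, although polynomially many bags suffice by Theorem 1.4.

### 4.1 Proof of Lemma 4.1

**The surrogate sign.** Define
$$\tau=\sum_{D<l\le2D}a_l^2=\Theta(D^{-1/2}),\qquad G=\sum_{D<l\le2D}a_lH_l,\qquad u(x)=\sqrt2\,G(\sqrt2x)\,e^{-x^2/2}.$$
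For standard Gaussians $x$ and $y$, a change of variables gives
$$\mathbb E[u(x)\psi(x)]=\mathbb E[G(y)\psi(y/\sqrt2)]$$
for every $\psi$ of polynomial growth. So $u$ is orthogonal to all polynomials of degree at most $D$. Taking $\psi=\operatorname{sgn}$ and $\psi=u$, and then using the pointwise Hermite bound, we obtain
$$\mathbb E[u\operatorname{sgn}]=\tau,\qquad\mathbb Eu^2\le\sqrt2\,\tau,\qquad|u|\le\sqrt2\sum_{D<l\le2D}|a_l|\le\sqrt{2D\tau}\le CD^{1/4}.$$

Put $\tilde s=\operatorname{sgn}-u/\sqrt2$ and $Y=1-\tilde s^2=\sqrt2\,u\operatorname{sgn}-u^2/2$. Then $\mathbb E\tilde s=0$ and $|Y|\le CD^{1/4}|u|$. Consequently
$$\mathbb EY\ge\tau/\sqrt2,\qquad\mathbb EY^2\le C,\qquad|Y|\le C\sqrt D.\tag{4}$$

**Substitution.** Let $\tilde L(g)=F(\tilde s(g_1),\dots,\tilde s(g_q))$. The functions $\tilde s$ and $\operatorname{sgn}$ have the same inner products with $1,x,\dots,x^D$. Expanding $F$ and $\psi$ into monomials and using independence gives
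$$\mathbb E[\tilde L\psi]=\mathbb E[L\psi]\qquad\text{whenever }\deg\psi\le D.\tag{5}$$
Lemma 2.1(1) also gives $\|\tilde L\|_2^2=\sum_jb_j(\mathbb E\tilde s^2)^{2j}\le\Lambda$.

Let $\mathcal E$ be the event $\sum_iY(g_i)\ge q\tau/2$. By (4) and Bernstein's inequality,
$$\Pr[\mathcal E^c]\le\exp\Big(-\frac{cq\tau^2}{1+\sqrt D\,\tau}\Big)\le e^{-cq/D}.$$
On $\mathcal E$, Lemma 2.1(2) gives $|\tilde L|\le\sqrt{2\pi/\tau}\le CD^{1/4}$.

**Removing the exceptional event.** For $\deg\psi\le D$, Hölder's inequality and (2) give
$$\big|\mathbb E[\tilde L\psi\mathbf 1_{\mathcal E^c}]\big|\le\|\tilde L\|_2\|\psi\|_4\Pr[\mathcal E^c]^{1/4}\le(2q)^{1/4}3^{3D/2}e^{-cq/(4D)}\|\psi\|_1.$$
Since $q/D\ge\max\{C_1D,\sqrt{C_1q}\}$, the right side is at most $\|\psi\|_1$ for large enough $C_1$. Together with (5), and enlarging $C_1$ if needed, this shows
$$|\mathbb E[L\psi]|\le C_1D^{1/4}\|\psi\|_1\qquad\text{whenever }\deg\psi\le D.$$
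By the Hahn–Banach theorem, this functional on polynomials extends to $L^1$ with the same norm bound. The extension is represented by a function $U$ with $|U|\le C_1D^{1/4}$. As $L$ is permutation-invariant, we may average $U$ over permutations. ∎

## 5 Proof of Theorem 1.4

Set $D=\lceil C_0\alpha^{-4}\rceil$ for a large constant $C_0$. In part 1 we may assume $q\ge D$, since otherwise the error bound is trivial. Define
$$\theta_0=\frac{\sqrt D}q,\qquad\eta=\frac1{2\Lambda^29^D},\qquad R=\frac{2\cdot9^D}\eta,\qquad\zeta=(32RD^2)^{-1/2}.$$
None of these depends on $d$. For independent $g,z\sim N(0,I_q)$, write $L_\theta(g,z)=L(g\cos\theta+z\sin\theta)$.

**Lemma 5.1.** *For each $\theta\in[\theta_0,\pi/2]$ there is an explicit function $\psi_\theta(g,z)$ that is a polynomial of degree at most $D$ in $z$, has $\mathbb E_z\psi_\theta^2=1$ for every $g$, and satisfies $\mathbb E[L_\theta\psi_\theta^2]\ge4/\alpha$.*

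**Lemma 5.2.** *There is an SQ procedure $\mathsf{Directions}(v,\theta)$ of complexity $O_q(d^{CD})$ with the following guarantee. Given a unit vector $v$ and $\theta\in[\theta_0,\pi/2]$, it returns at most $2/\zeta^2$ unit vectors orthogonal to $v$. Suppose $r_*=v\cos\theta_*+u\sin\theta_*$ for a unit vector $u\perp v$, and $|\theta-\theta_*|\le\eta/q$. Then some returned vector $e$ has $\langle e,u\rangle\ge\zeta$.*

These lemmas are proved in Sections 5.1 and 5.2. Put $s=\zeta\sin\theta_0$ and $\Delta=3D^{1/4}$, and let
$$E_v=\Big\{X:\ \Big|\sum_if_v(x_i)\Big|\le\Delta\Big\}.$$

> **Algorithm 1: list learner.**
>
> 1. Let $\mathcal C$ consist of one arbitrary unit vector.
> 2. Repeat $\lceil3/s^2\rceil$ times. For each $v$ in $\mathcal C$ at the start of the round, each $\theta$ in an $(\eta/q)$-net of $[\theta_0,\pi/2]$, and each $e\in\mathsf{Directions}(v,\theta)$, add $(v+se)/\sqrt{1+s^2}$ to $\mathcal C$.
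> 3. Set $E=\emptyset$. While some $v\in\mathcal C$ has an estimate of $\mathcal Q(E_v\setminus E)$ that is at least $\alpha/4$, list $f_v$ and replace $E$ by $E\cup E_v$. Use estimates accurate to $\alpha/8$.

*Proof (of Theorem 1.4).* The set $\mathcal C$ has size $O_q(1)$, which gives the complexity bound. Replacing $r_*$ by $-r_*$ if necessary, assume that the initial vector has nonnegative inner product with $r_*$.

Suppose the best vector $v\in\mathcal C$ has angle $\theta_*>\theta_0$ with $r_*$. Lemma 5.2 supplies $e\perp v$ with $\langle e,r_*\rangle\ge s$. The corresponding new vector has inner product with $r_*$ at least
$$\frac{\cos\theta_*+s^2}{1+s^2/2}\ge\cos\theta_*+\frac{s^2}3.$$
So Step 2 produces a vector $v_0$ within angle $\theta_0$ of $r_*$.

Consider any unit $v$ and put $\epsilon=\angle(v,r_*)/\pi$. Given the labels of a genuine bag, $f_v$ misclassifies its rows independently with probability $\epsilon$. Thus $\sum_if_v(x_i)$ has mean $0$ and variance $4q\epsilon(1-\epsilon)\geq 2q\operatorname{err}(f_v)$. Chebyshev's inequality and Lemma 2.1(3) give
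$$\mathcal P_{r_*}(E_{v_0})\ge\frac34,\qquad\mathcal P_{r_*}(E_v)\le\frac{\Delta+1}{\sqrt{q\operatorname{err}(f_v)}}.\tag{6}$$

Each listed hypothesis increases $\mathcal Q(E)$ by at least $\alpha/8$, so at most $8/\alpha$ are listed. At termination,
$$\alpha\mathcal P_{r_*}(E_{v_0}\setminus E)\le\mathcal Q(E_{v_0}\setminus E)\le3\alpha/8.$$
Hence $\mathcal P_{r_*}(E)\ge3/8$, and some listed $f_v$ has $\mathcal P_{r_*}(E_v)\ge3\alpha/64$. By (6), its error is $O((\Delta+1)^2/(q\alpha^2))=O(1/(q\alpha^4))$. This proves part 1.

For part 2, run Step 3 with $\mathcal C$ equal to the whole sphere and with $\Delta=0$. The same analysis applies with $v_0=r_*$. Every set whose probability is needed is built from at most $9/\alpha$ sets $E_v$. By Sauer's lemma, the sets $E_v$ induce at most $(emq/d)^d$ patterns on $m\ge d$ bags. The Vapnik–Chervonenkis inequality then bounds all the estimation errors by $C\sqrt{d\log(emq/d)/(\alpha m)}$ with probability $0.9$. This is at most $\alpha/8$ for the stated number of bags. ∎

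### 5.1 Proof of Lemma 5.1

For fixed $g$, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$ in $z$. Define
$$\lambda(g)=\mathbb E_zL_\theta,\qquad\nu(g)=\mathbb E_z(\Pi L_\theta)^2,\qquad\psi_\theta=\Pi L_\theta/\sqrt{\nu(g)}.$$
Here $\nu\ge\lambda^2>0$. The coefficients of $\psi_\theta$ are computed from $F$ and the Hermite coefficients of shifted sign functions, at a cost independent of $d$. Since $\mathbb E_z[L_\theta\psi_\theta]=\sqrt\nu$, Cauchy–Schwarz gives
$$\mathbb E_z[L_\theta\psi_\theta^2]\ge\nu/\lambda.\tag{7}$$

**A lower bound on $\mathbb E\nu$.** The Hermite addition formula is
$$H_l(x\cos\theta+y\sin\theta)=\sum_{i=0}^l\binom li^{1/2}\cos^{l-i}\theta\,\sin^i\theta\;H_{l-i}(x)H_i(y).$$
Draw $l$ with probability $a_l^2$, and then draw $\xi\sim\mathrm{Bin}(l,\sin^2\theta)$. The law of $\xi$ records how the Hermite weight of $\operatorname{sgn}(x\cos\theta+y\sin\theta)$ is distributed over degrees in $y$. Because $a_0=0$, distinct monomials of $F$ contribute to disjoint sets of Hermite basis functions in $(g,z)$. So, for independent copies $\xi_i$,
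$$\mathbb E\nu=\sum_{j=0}^kb_j\Pr[\xi_1+\dots+\xi_{2j}\le D].$$
The function $\min\{\cdot,1\}$ is subadditive and concave on $[0,\infty)$, and $a_l^2=O(l^{-3/2})$. Therefore, for a constant $C_2\ge1$,
$$\Pr[\xi_1+\dots+\xi_{2j}>D]\le2j\,\mathbb E\min\{\xi/D,1\}\le2j\sum_la_l^2\min\{l\theta^2/D,1\}\le\frac{C_2j\theta}{\sqrt D}.$$
Let $J=\lfloor\sqrt D/(2C_2\theta)\rfloor$. Since $\theta\ge\theta_0$, we have $J\le k$. Lemma 2.1(1) and (1) now give
$$\mathbb E\nu\ge\tfrac12\sum_{j\le J}\omega_j\ge\tfrac12\sqrt{J+1}\ge cD^{1/4}/\sqrt\theta.\tag{8}$$

**An upper bound on $\lambda$.** By multilinearity, $\lambda(g)=F(y)$ with $y_i=2\Phi(g_i\cot\theta)-1$. If $|g_i|\le\theta$, then $|g_i\cot\theta|\le1$, and so $1-y_i^2\ge1/2$. Each index has $|g_i|\le\theta$ with probability at least $\theta/2$.

Let $\mathcal E$ be the event that at least $q\theta/4$ indices do. The Chernoff bound gives $\Pr[\mathcal E^c]\le e^{-q\theta/16}$. On $\mathcal E$, Lemma 2.1(2) gives $\lambda\le\sqrt{8\pi/\theta}$.

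The event $\mathcal E$ depends only on $|g_1|,\dots,|g_q|$. Given these values, the $y_i$ are independent with mean zero, so $\lambda$ has conditional mean $F(0)=1$. Also $\nu\le\mathbb E_zL_\theta^2=\Lambda\lambda$. Hence
$$\mathbb E[\nu\mathbf 1_{\mathcal E^c}]\le\Lambda\Pr[\mathcal E^c]\le\sqrt{2q}\,e^{-q\theta/16}\le3/\sqrt\theta.$$
Combining this with (7) and (8),
$$\mathbb E[L_\theta\psi_\theta^2]\ge\sqrt{\frac\theta{8\pi}}\;\mathbb E[\nu\mathbf 1_{\mathcal E}]\ge\frac{cD^{1/4}-3}{\sqrt{8\pi}}\ge\frac4\alpha$$
when $C_0$ is large enough. ∎

### 5.2 Proof of Lemma 5.2

Put $g=Xv$, and let $Z$ be the matrix of the components of the rows in $v^\perp$. Under $\mathcal N$, $g$ and $Z$ are independent. Expand
$$\psi_\theta(g,z)^2-1=\sum_{1\le|I|\le2D}s_I(g)H_I(z).$$
By (2), $\sum_Is_I(g)^2\le9^D$ for every $g$.

If $|I|=l$, then $\|u\|^lH_I(Zu/\|u\|)$ is a homogeneous polynomial of degree $l$ in $u\in v^\perp$. Write it as $\langle\mathbf H_I(Z),u^{\otimes l}\rangle$, with $\mathbf H_I(Z)$ a symmetric tensor. For unit vectors $u,u'$,
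$$\mathbb E_{\mathcal N}[H_I(Zu)H_{I'}(Zu')]=\mathbf 1[I=I']\langle u,u'\rangle^l.$$
The tensors $u^{\otimes l}$ span the symmetric tensors. So the $\mathbf H_I$ are mutually uncorrelated, and each has identity second moment on symmetric tensors.

Define $\Psi_l(X)=\sum_{|I|=l}s_I(g)\mathbf H_I(Z)$ and $\Psi=(\Psi_1,\dots,\Psi_{2D})$. This vector has dimension $n_0\le2Dd^{2D}$. For every unit $u\perp v$,
$$\psi_\theta(Xv,Xu)^2-1=\sum_l\langle\Psi_l(X),u^{\otimes l}\rangle,\qquad\mathbb E_{\mathcal N}[\Psi\Psi^{\mathsf T}]\preceq9^DI.\tag{9}$$

> **Algorithm 2: $\mathsf{Directions}(v,\theta)$.**
>
> 1. Set $w(X)=\mathbf 1[\|\Psi(X)\|^2\le Rn_0]$.
> 2. Form a symmetric estimate of $\mathbb E_{\mathcal Q}[w\Psi\Psi^{\mathsf T}]$, accurate to $1$ in operator norm. If it has a unit eigenvector $T$ with eigenvalue above $R+1$, multiply $w$ by $1-\langle T,\Psi\rangle^2/(Rn_0)$ and repeat this step.
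> 3. Estimate $\mathbb E_{\mathcal Q}[w\Psi]$ to Euclidean accuracy $1/(2D)$. Flatten the $l$th block of the estimate into a $(d-1)\times(d-1)^{l-1}$ matrix $M_l$. Put $M=\sum_lM_lM_l^{\mathsf T}$.
> 4. From an orthonormal eigenbasis of $M$, return $\pm e$ for each $e$ with eigenvalue at least $1/(8D^2)$.

**The filter.** By (9) and Markov's inequality, Step 1 leaves $\mathbb E_{\mathcal N}[1-w]\le\eta/2$. Each update keeps $w$ in $[0,1]$ and lowers $\mathbb E_{\mathcal Q}w$ by at least $1/n_0$. It lowers $\mathbb E_{\mathcal N}w$ by at most $9^D/(Rn_0)=\eta/(2n_0)$. So there are at most $n_0$ updates, and at the end
$$\mathbb E_{\mathcal N}[1-w]\le\eta,\qquad\mathbb E_{\mathcal Q}[w\Psi\Psi^{\mathsf T}]\preceq(R+2)I.$$
Every estimated function is bounded by $Rn_0$, which gives the claimed SQ complexity. By Cauchy–Schwarz, $\|\mathbb E_{\mathcal Q}[w\Psi]\|^2\le R+2$. Hence $\operatorname{tr}M\le4R$, and at most $64RD^2=2/\zeta^2$ vectors are returned.

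**The signal.** Let $u$ be as in the lemma. Put $r'=v\cos\theta+u\sin\theta$ and $\psi=\psi_\theta(Xv,Xu)$. Let $Y$ be the maximum of $1-w$ and the indicator that $f_{r'}$ and $f_{r_*}$ disagree on some row. Then
$$wL(Xr_*)\ge L(Xr')-\Lambda Y,\qquad\mathbb E_{\mathcal N}Y^2\le\eta+q|\theta-\theta_*|/\pi\le2\eta.$$
By Cauchy–Schwarz and (2), $\Lambda\,\mathbb E_{\mathcal N}[Y\psi^2]\le\Lambda\sqrt{2\eta}\,3^D=1$. Since $w\psi^2\ge0$ on the faulty bags, Lemma 5.1 gives
$$\mathbb E_{\mathcal Q}[w(\psi^2-1)]\ge\alpha\,\mathbb E_{\mathcal N}[wL(Xr_*)\psi^2]-1\ge\alpha(4/\alpha-1)-1\ge2.$$

By (9) and the accuracy in Step 3, some estimated block has inner product at least $1/(2D)$ with $u^{\otimes l}$. Thus $u^{\mathsf T}Mu\ge1/(4D^2)$. The eigenvectors discarded in Step 4 contribute at most half of this lower bound. The remaining eigenvalues sum to at most $4R$, so one returned vector has $\langle e,u\rangle^2\ge1/(32RD^2)=\zeta^2$. Both of its signs are returned. ∎

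## 6 Proofs of Theorems 1.5 and 1.6

### 6.1 Proof of Theorem 1.5

**Part 1.** The mixed oracle has density $A(Xr_*)$, where
$$A(g)=\sum_{T\subseteq[q]}\hat p(|T|)\prod_{i\in T}\operatorname{sgn}g_i,\qquad 0\le A\le2^q.$$
Every nonconstant term has $|T|\ge t$. A monomial of degree less than $t$ omits some variable of $T$, so it is orthogonal to that term. Lemma 3.1 applies with $\chi=2^q$.

**Part 2, unlimited time.** Because $\mathcal D$ is symmetric, every odd function $\phi$ satisfies
$$\mathbb E[\phi(x_i)\mid\sigma]=\sigma_i\,\mathbb E_{\mathcal D}[\phi f].\tag{10}$$
The rows are independent given $\sigma$. Hence
$$V_s(w):=\Big|\mathbb E\prod_{i\le s}f_w(x_i)\Big|=|\hat p(s)|\,(1-2\operatorname{err}(f_w))^s.$$
These products, for $s\le t$, form a class of VC dimension $O_t(d)$. So $O_t(d/(\beta\varepsilon)^2)$ bags estimate every $V_s(w)$ to within $\beta\varepsilon$. Let $\beta_*=\max_{1\le s\le t}|\hat p(s)|\ge\beta$. The empirical maximizer over $(s,w)$ satisfies $\beta_*(1-2\operatorname{err}(f_w))\ge\beta_*-2\beta\varepsilon$, so its error is at most $\varepsilon$.

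**Part 2, polynomial time.** For $0\le j<s$ with $s-1-j$ even, let $\mathsf{Step}(s,j,w)$ return the average of $yx_s$ over $m$ fresh bags, where
$$y=\prod_{i=1}^jf_w(x_i)\prod_{i=1}^{(s-1-j)/2}\operatorname{sgn}\langle x_{j+2i-1},x_{j+2i}\rangle.$$
Let $\varepsilon_0=c\varepsilon$ for a small $c$, and let $K$ be large in terms of $t$.

> **Algorithm 3: learner for a mixed oracle.**
>
> 1. Let $\hat\Sigma$ be the average of $x_1x_1^{\mathsf T}$ over $Cd/\varepsilon_0^2$ bags. Apply $\hat\Sigma^{-1/2}$ to all later feature vectors.
> 2. For each $s\le t$, compute $w_s$ as follows, with $m=K\beta^{-2}d^{t/2}\log d$.
>    - If $s$ is even, start from $w\sim N(0,I)$ and repeat $w\leftarrow\mathsf{Step}(s,1,w)$ for $\lceil C\log d\rceil$ rounds.
>    - If $s$ is odd, start from $w=\mathsf{Step}(s,0,\cdot)$. If $s\ge3$, repeat $w\leftarrow\mathsf{Step}(s,2,w)$ for $\lceil C\log d\rceil$ rounds.
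> 3. Using $K\beta^{-2}$ fresh bags, choose the $s$ with the largest estimate of $V_s(w_s)$.
> 4. With $m=Kd/(\beta\varepsilon_0)^2$, return the LTF with normal $\mathsf{Step}(s,s-1,w_s)$.

*Normalization.* The matrix $x_1x_1^{\mathsf T}$ is even in $x_1$, so it has the same law as under $\mathcal D$. By Gaussian covariance concentration [25], after Step 1 we may assume $\|\Sigma-I\|\le\varepsilon_0$, except with probability $0.01$.

Put $\Gamma=\Sigma^{1/2}$, and rescale $r_*$ so that $\|\Gamma r_*\|=1$. Define
$$\bar r=\Sigma r_*,\qquad\rho(w)=\langle w,\bar r\rangle/\|\Gamma w\|.$$
Then $\mathbb E_{\mathcal D}[f_wf]=\kappa(\rho(w))$ and $\mathbb E_{\mathcal D}[xf(x)]=\sqrt{2/\pi}\,\bar r$. Also $\|\Gamma\bar r-\Gamma r_*\|\le\varepsilon_0$, so $\Pr[f_{\bar r}\ne f]=O(\varepsilon_0)$.

*One call.* Using (10) twice, for $i\ne i'$,
$$\mathbb E[\operatorname{sgn}\langle x_i,x_{i'}\rangle\mid\sigma]=\mu\,\sigma_i\sigma_{i'},\qquad\mu:=\mathbb E_{\mathcal D}[f(x)\kappa(\rho(x))].$$
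The sign of $\rho(x)$ is $f_{\bar r}(x)$. Its absolute value is within a factor of $2$ of the absolute value of one coordinate of a uniform unit vector. By Cauchy–Schwarz,
$$\mu\ge\mathbb E|\kappa(\rho(x))|-2\sqrt{\mathbb E[\rho(x)^2]\Pr[f_{\bar r}\ne f]}\ge c/\sqrt d.$$

A call therefore returns $w'=\lambda\bar r+e$, where
$$\lambda=\sqrt{2/\pi}\;\hat p(s)\,\kappa(\rho(w))^j\mu^{(s-1-j)/2}$$
and $e$ has mean zero and covariance at most $\Sigma/m$. By Markov's inequality, with probability $1-\delta$ we have both $|\langle e,\bar r\rangle|\le C/\sqrt{\delta m}$ and $\|e\|\le C\sqrt{d/(\delta m)}$. On this event, for an absolute constant $c_0>0$,
$$|\lambda|\sqrt{\delta m}\ge C\quad\Longrightarrow\quad|\rho(w')|\ge c_0\min\{1,\ |\lambda|\sqrt{\delta m/d}\}.\tag{11}$$

*The iteration.* Fix $s\le t$ with $|\hat p(s)|\ge\beta$. Take $\delta=c/\log d$, so that all calls for this $s$ satisfy (11) with probability $0.99$. Then $\sqrt{\delta m}=K'\beta^{-1}d^{t/4}$, where $K'$ grows with $K$.

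- If $s=1$, then (11) gives $|\rho(w_1)|\ge c_0$, because $t\ge2$.
- If $s$ is even, the random start has $|\rho(w)|\ge c/\sqrt d$ with probability $0.99$.
- If $s\ge3$ is odd, the first call has $|\lambda|\ge c_t\beta d^{-(s-1)/4}$, so (11) gives $|\rho(w)|\ge c_0d^{-1/4}$.

In the last two cases, as long as these lower bounds hold, each later call has $|\lambda|\ge c_t\beta|\rho(w)|d^{-(s-2)/4}$. Thus $|\lambda|\sqrt{\delta m}\ge c_tK'|\rho(w)|\sqrt d$. For large $K$, (11) gives
$$|\rho(w')|\ge\min\{c_0,\ 2|\rho(w)|\}.$$
The lower bounds therefore persist, and Step 2 ends with $|\rho(w_s)|\ge c_0$. In particular, $V_s(w_s)\ge c_t\beta$.

With probability $0.99$, the index chosen in Step 3 has $V_s(w_s)\ge c_t\beta/2$. The last call then has $|\lambda|\ge\sqrt{2/\pi}\,V_s(w_s)$, so $\|e\|\le\varepsilon_0|\lambda|$ with probability $0.99$. It follows that $\|\Gamma w'/\lambda-\Gamma r_*\|\le3\varepsilon_0$, and the output has error at most $\varepsilon$. The failure probabilities sum to less than $0.1$, and the sample sizes sum to the stated bound. ∎

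### 6.2 Proof of Theorem 1.6

**The exponent.** Since $\alpha>\alpha_j(q)$, the continuous function $\max_{1\le s\le2j}|\hat p(s)|$ is positive on the compact set $\{\mathbf p:p_k\ge\alpha\}$. It is therefore at least some $\beta(q,\alpha)>0$, and Theorem 1.5(2) applies with $t=2j$.

For hardness, take a law attaining $\alpha_{j-1}(q)$ and average it with its reflection $i\mapsto q-i$. This preserves $p_k$ and the coefficients $\hat p(s)$ for even $s$, and it makes the odd ones vanish. The resulting law has order at least $2j$, so Theorem 1.5(1) applies.

**The first threshold.** Let $S=\sum_i\sigma_i$. Order greater than $2$ requires $q=\mathbb ES^2\le q^2(1-p_k)$. The law with $p_0=p_q=1/(2q)$ and $p_k=1-1/q$ has $\mathbb ES=0$ and attains equality.

**The limits.** Let $\psi$ be the part of $F$ of degree at most $2n$, and put $b=\sum_{i\le n}b_i\ge1/W_n$. Under uniform signs, $\mathbb E\psi^2=\mathbb E[F\psi]=b$. As $\psi$ is symmetric, it is constant on balanced strings, and the second identity shows that this constant is $b$. If $\mathbf p$ has order greater than $4n$, then $b=\mathbb E_{\mathbf p}\psi^2\ge p_kb^2$. Hence
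$$\alpha_{2n+1}(q)\le\alpha_{2n}(q)\le W_n.$$

Now fix $\alpha<W_n$, and suppose $\alpha_{2n+1}(q)<\alpha$ for infinitely many $q$. Let $Y_q$ be a sum of $q$ independent uniform signs divided by $\sqrt q$. For these $q$, no nonnegative measure on the support of $Y_q$ represents the functional
$$\psi\mapsto\mathbb E\psi(Y_q)-\alpha\psi(0)$$
on polynomials of degree at most $4n+2$. Otherwise, adding mass $\alpha$ at $0$ would give a law with $p_k\ge\alpha$ and order greater than $4n+2$.

By Farkas' lemma, there is a polynomial $\psi_q$ of degree at most $4n+2$ that is nonnegative on the support of $Y_q$ and has $\mathbb E\psi_q(Y_q)<\alpha\psi_q(0)$. Scale the coefficient vectors to unit length and pass to a convergent subsequence. The supports become dense in $\mathbb R$, and the moments of $Y_q$ converge to those of $Y\sim N(0,1)$. The limit $\psi$ is thus nonzero and nonnegative on $\mathbb R$, and
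$$0<\mathbb E\psi(Y)\le\alpha\psi(0).$$

A nonnegative univariate polynomial is a sum of squares. Each polynomial $P$ of degree at most $2n+1$ satisfies, by Cauchy–Schwarz and (1),
$$P(0)^2\le\mathbb EP(Y)^2\sum_{l\le2n+1}H_l(0)^2=\mathbb EP(Y)^2/W_n.$$
So $\mathbb E\psi(Y)\le(\alpha/W_n)\,\mathbb E\psi(Y)$, a contradiction. ∎

## 7 Conclusion and Future work

Nearly linear sample complexity for efficient learning from balanced Gaussian bags depends on the proportions being almost always correct. In the SQ and low-degree models, miscounting a $1/q$ fraction of the bags already forces about $d^2$ bags. When only an $\alpha$ fraction of large bags are genuine, the exponent is $\Theta(1/\alpha^2)$ for miscounted bags and $\Theta(1/\alpha^4)$ for arbitrary ones.

Several questions remain. The factor depending on $q$ in Theorem 1.4(1) is very large, and we do not know whether it can be made polynomial. Our bounds for arbitrary faults need not match when $q\ll\alpha^{-8}$. It would also be valuable to derive these lower bounds from a standard cryptographic assumption.
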